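\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{method}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Convergence of Contracting-Domain Newton methods\\
from one lower model per step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Doikov and Nesterov on
the Contracting-Domain Newton Method. For composite convex problems with bounded
domain and $\nu$-H\"older continuous Hessian, the theorem bounds both the
functional residual and a computable accuracy certificate by $O(1/k^{1+\nu})$
after $k$ iterations. We analyze each step through one convex function, the
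objective with its smooth part linearized at the new iterate. The Taylor
remainder of the gradient is a subgradient of this function at the solution of
the subproblem. This gives a scalar inequality that telescopes, and no induction
on estimating functions is needed. The argument bounds a quantity that dominates
the original certificate. It also covers the strongly convex case and the
trust-region variant of the method.
\end{abstract}

\section{Introduction}

Newton's method with unit steps may diverge even on a smooth convex function.
One remedy is cubic regularization~\cite{NP}, which has the global rate
$O(1/k^2)$ when the Hessian is Lipschitz continuous. On a bounded domain, one
can instead shrink the feasible set towards the current point, as the
Frank--Wolfe algorithm~\cite{FW} does. A second-order scheme of this kind, with
rate $O(1/k)$, is due to Nesterov~\cite{N18}.

Doikov and Nesterov~\cite{DN20} showed that contraction matches the rate of
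cubic regularization. Their main result \cite[Theorem~1]{DN20} is the bound
$O(1/k^{1+\nu})$ for Hessians that are H\"older continuous of degree
$\nu\in[0,1]$. It applies to the functional residual and also to an
\emph{accuracy certificate}, a computable upper bound for the residual. The
proof is an induction on estimating functions.

The same authors later placed this proof in a general contracting-point
framework~\cite{DN23}. There, the residual alone is bounded by comparing
function values; see also \cite[Section~3.1]{A26}. That comparison does not
bound the certificate. The simplest proof known to us that does is
\cite[Theorems~2, 5 and~6]{DN23}, and it retains the induction.

Here we show that estimating functions can be left out of the analysis. One
step of the method moves from $x$ to $x_+=(1-\gamma)x+\gamma v$, where $v$
solves a quadratic subproblem. Let $L$ be the objective $F$ with its smooth part
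linearized at $x_+$. Then
\[
F(x_+)\;=\;L(x_+)\;\le\;(1-\gamma)L(x)+\gamma L(v).
\]
On the right, $L(x)\le F(x)$, while $L(v)$ is close to $\min L$ because $L$ has
a small subgradient at $v$. A weighted sum of these inequalities proves the
theorem, certificate included.

Section~\ref{sec:problem} lists the assumptions. The one-step inequality is
stated in Section~\ref{sec:model}, and the convergence theorems in
Section~\ref{sec:methods}. In Section~\ref{sec:discussion}, we compare the
argument with earlier ones and indicate what it borrows from them. The Appendix
contains complete proofs, which rely on none of the cited papers.

\section{Problem setting and notations}
\label{sec:problem}

We work under the assumptions of~\cite{DN20}. The problem is
\[
\min_x\; F(x):=f(x)+\psi(x),
\]
with optimal value $F^*$. The function $\psi:\R^n\to\R\cup\{+\infty\}$ is
proper, closed and convex. Its domain has finite diameter $D$ in an arbitrary
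fixed norm $\|\cdot\|$. Gradients are measured in the dual norm $\|\cdot\|_*$,
and matrices in the norm $\|A\|:=\sup_{\|h\|\le1}\|Ah\|_*$. The function $f$ is
convex and twice continuously differentiable on $\dom\psi$, and there are
$\nu\in[0,1]$ and $H_\nu\ge0$ such that
\begin{equation}\label{holder}
\|\nabla^2f(x)-\nabla^2f(y)\|\;\le\;H_\nu\|x-y\|^\nu,\qquad x,y\in\dom\psi.
\end{equation}
We abbreviate
\[
C\;:=\;\frac{H_\nu D^{2+\nu}}{1+\nu}.
\]

Two textbook facts will be used; both are verified in Appendix~\ref{app:lemma}.
The first is Taylor's bound for the gradient: for $x,y\in\dom\psi$,
\begin{equation}\label{taylor}
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_*
\;\le\;\frac{H_\nu\|y-x\|^{1+\nu}}{1+\nu}.
\end{equation}
The second is the optimality condition for the sum of a differentiable function
$q$ and a proper convex function $\chi$:
\begin{equation}\label{fermat}
v\in\Argmin_y\{q(y)+\chi(y)\}
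\quad\Longrightarrow\quad -\nabla q(v)\in\partial\chi(v).
\end{equation}

\section{Lower model at the new point}
\label{sec:model}

Given $x\in\dom\psi$ and $\gamma\in(0,1]$, the contracting Newton step is
\begin{equation}\label{step}
\begin{aligned}
v&\in\Argmin_y\Bigl\{\la\nabla f(x),y-x\ra
 +\tfrac{\gamma}{2}\la\nabla^2f(x)(y-x),y-x\ra+\psi(y)\Bigr\},\\
x_+&:=(1-\gamma)x+\gamma v.
\end{aligned}
\end{equation}
With the \emph{new} point $x_+$ we associate the model
\begin{equation}\label{model}
L(y):=f(x_+)+\la\nabla f(x_+),y-x_+\ra+\psi(y),\qquad L^*:=\min_y L(y).
\end{equation}
It is convex, and its minimum is attained since it is closed with bounded
domain. Clearly $L(x_+)=F(x_+)$, and $L\le F$ by convexity of $f$.

\begin{lemma}\label{lem:step}
The step \eqref{step} satisfies
\begin{equation}\label{onestep}
F(x_+)\;\le\;(1-\gamma)F(x)+\gamma\bigl(L^*+C\gamma^{1+\nu}\bigr).
\end{equation}
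\end{lemma}

With $F^*$ in place of $L^*$, this is the usual recursion for the residual. The
smaller number $L^*$ is what allows the same recursion to bound the certificate.

The reason for \eqref{onestep} is familiar from the local theory of Newton's
method. After a pure unconstrained Newton step, the new gradient equals the
Taylor remainder
\begin{equation}\label{remainder}
r\;:=\;\nabla f(x_+)-\nabla f(x)-\nabla^2f(x)(x_+-x).
\end{equation}
For the step \eqref{step}, this identity becomes the inclusion
$r\in\partial L(v)$.

\section{Contracting-Domain Newton Methods}
\label{sec:methods}

Fix numbers $0=A_0<A_1<A_2<\dots$, and put $a_k:=A_k-A_{k-1}$ and
$\gamma_{k-1}:=a_k/A_k$ for $k\ge1$. The basic method of~\cite{DN20} repeats
the step \eqref{step}.

\begin{method}[Contracting-Domain Newton Method, I]\label{alg:one}
Start from any $x_0\in\dom\psi$. For $k\ge0$, let $x_{k+1}$ be the point $x_+$
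given by \eqref{step} with $x=x_k$ and $\gamma=\gamma_k$.
\end{method}

Let $L_i$ be the model \eqref{model} at $x_+=x_i$, and let $L_i^*$ be its
minimum. Define
\[
\ell_k:=F(x_k)-\frac1{A_k}\min_y\sum_{i=1}^k a_iL_i(y),
\qquad
\hat\ell_k:=F(x_k)-\frac1{A_k}\sum_{i=1}^k a_iL_i^*.
\]
The first quantity is the accuracy certificate of~\cite{DN20}, and
$\sum_{i\le k}a_iL_i$ is the estimating function used there. Since
$L_i^*\le L_i(y)\le F(y)$ for all $y\in\dom\psi$, we have
\begin{equation}\label{order}
F(x_k)-F^*\;\le\;\ell_k\;\le\;\hat\ell_k.
\end{equation}
It therefore suffices to bound $\hat\ell_k$. Our main statement contains
\cite[Theorem~1]{DN20}.

\begin{theorem}\label{th:convex}
Run Algorithm~\ref{alg:one} with $A_k=k^3$, that is, with
$\gamma_k=1-(\frac{k}{k+1})^3$. Then, for all $k\ge1$,
\begin{equation}\label{rate}
F(x_k)-F^*\;\le\;\ell_k\;\le\;\hat\ell_k\;\le\;
\frac{3^{2+\nu}}{1+\nu}\cdot\frac{H_\nu D^{2+\nu}}{k^{1+\nu}}.
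\end{equation}
\end{theorem}

In particular, $F(x_k)-\max_{1\le i\le k}L_i^*$ obeys the same bound. Thus one
of the models $L_1,\dots,L_k$ certifies this accuracy on its own.

Next, suppose that $\psi$ is strongly convex with parameter $\mu>0$:
\begin{equation}\label{strong}
\psi(y)\;\ge\;\psi(x)+\la s,y-x\ra+\tfrac{\mu}{2}\|y-x\|^2,
\qquad x,y\in\dom\psi,\quad s\in\partial\psi(x).
\end{equation}
The model $L$ inherits this property. This reduces the error term in
\eqref{onestep} and yields \cite[Theorem~2]{DN20}.

\begin{theorem}\label{th:strong}
Assume \eqref{strong}, and let
$\omega:=\bigl[\frac{H_\nu D^\nu}{(1+\nu)\mu}\bigr]^{1/(1+\nu)}$.
For Algorithm~\ref{alg:one} with $A_k=k^5$ and all $k\ge1$,
\begin{equation}\label{rate2}
\hat\ell_k\;\le\;\frac{5^{3+2\nu}}{2(1+\nu)^2}\cdot
\frac{H_\nu D^\nu}{\mu}\cdot\frac{H_\nu D^{2+\nu}}{k^{2+2\nu}}.
\end{equation}
If $\omega>0$ and we take instead $A_k=(1+\omega^{-1})^k$ for $k\ge1$, then
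\begin{equation}\label{rate3}
\hat\ell_k\;\le\;\exp\Bigl(-\frac{k-1}{1+\omega}\Bigr)\cdot
\frac{H_\nu D^{2+\nu}}{1+\nu}.
\end{equation}
\end{theorem}

The second method of~\cite{DN20}, which originates in~\cite{N18}, keeps the
whole quadratic term and restricts the subproblem to a smaller set.

\begin{method}[Contracting-Domain Newton Method, II]\label{alg:two}
Start from any $x_0\in\dom\psi$. For $k\ge0$, put
$Q_k:=(1-\gamma_k)x_k+\gamma_k\dom\psi$ and take
\[
x_{k+1}\in\Argmin_{y\in Q_k}\Bigl\{\la\nabla f(x_k),y-x_k\ra
+\tfrac12\la\nabla^2f(x_k)(y-x_k),y-x_k\ra+\psi(y)\Bigr\}.
\]
\end{method}

Its steps also satisfy \eqref{onestep}, which gives \cite[Theorem~3]{DN20}.

\begin{theorem}\label{th:second}
The bound \eqref{rate} holds for Algorithm~\ref{alg:two} with $A_k=k^3$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Let us compare the proof of Theorem~\ref{th:convex} with its predecessors,
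\cite[Lemma~2]{DN20} and \cite[Theorems~2 and~5]{DN23}. Both carry an inequality
for the function $\sum_{i\le k}a_iL_i(y)$ through an induction. In the inductive
step, they separate $f$ from $\psi$ and merge two linearizations at the
auxiliary point $(a_{k+1}y+A_kx_k)/A_{k+1}$. They then recenter the result at
the solution of the subproblem, apply the optimality condition, and reassemble
$F$.

In our proof, the separation, merging, recentering and reassembly are replaced
by one use of the convexity of $L$. Moreover, the variable $y$ is minimized out
within each step, so only numbers pass from one iteration to the next. The
estimating function appears only in the comparison \eqref{order}. This shows
that aggregating the models contributes nothing to the rate.

The simplification concerns the structure of the argument. Its two analytic
inputs, \eqref{taylor} and \eqref{fermat}, are those of~\cite{DN20}. The
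statement that $v$ almost minimizes $L$ is, in other notation, condition~(10)
of~\cite{DN23}, and the recursion with $F^*$ is Lemma~1 there. The numbers
$L_i^*$ are the classical Frank--Wolfe lower bounds~\cite{FW,FG}.

The convexity step also has relatives among first-order methods. Chen and
Xu~\cite[Lemma~3.1]{CX} apply convexity to a Fenchel gap with the new gradient
held fixed. After summation, the step becomes a deterministic composite form of
Cutkosky's anytime online-to-batch inequality~\cite{Cut}.

We have not treated the aggregating and stochastic methods of~\cite{DN20}, or
the inexact and higher-order schemes of~\cite{DN23}.

\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Proof of Lemma~\ref{lem:step}}
\label{app:lemma}

We first verify the two facts from Section~\ref{sec:problem}. The vector in
\eqref{taylor} equals
\[
\int_0^1\bigl[\nabla^2f(x+t(y-x))-\nabla^2f(x)\bigr](y-x)\,dt,
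\]
and by \eqref{holder} the integrand has dual norm at most
$H_\nu t^\nu\|y-x\|^{1+\nu}$. For \eqref{fermat}, take $y\in\dom\chi$ and
$t\in(0,1]$. Minimality of $v$ and convexity of $\chi$ give
\[
0\;\le\;\frac{q(v+t(y-v))-q(v)}{t}+\chi(y)-\chi(v),
\]
and we let $t\to0$.

\begin{proof}[Proof of the lemma]
Since $\gamma(v-x)=x_+-x$, condition \eqref{fermat} for the step \eqref{step}
reads $-\nabla f(x)-\nabla^2f(x)(x_+-x)\in\partial\psi(v)$. Adding
$\nabla f(x_+)$ gives $r\in\partial L(v)$, with $r$ from \eqref{remainder}. By
\eqref{taylor} and $\|x_+-x\|\le\gamma D$, it follows that
\[
L(v)-L^*\;\le\;D\|r\|_*\;\le\;C\gamma^{1+\nu}.
\]
As $L$ is convex and $L\le F$,
\[
F(x_+)=L(x_+)\le(1-\gamma)L(x)+\gamma L(v)
\le(1-\gamma)F(x)+\gamma\bigl(L^*+C\gamma^{1+\nu}\bigr).\qedhere
\]
\end{proof}

\section{Convergence of the methods}

\subsection{Proof of Theorem~\ref{th:convex}}
\label{app:convex}

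Put $\delta_i:=C\gamma_{i-1}^{1+\nu}$. Multiplied by $A_i$, inequality
\eqref{onestep} for the step from $x_{i-1}$ to $x_i$ is
\[
A_iF(x_i)-A_{i-1}F(x_{i-1})\;\le\;a_i(L_i^*+\delta_i).
\]
Summing over $i=1,\dots,k$ and using $A_0=0$, we get
\begin{equation}\label{sum}
\hat\ell_k\;\le\;\frac1{A_k}\sum_{i=1}^k a_i\delta_i.
\end{equation}
For $A_i=i^3$ we have $a_i\le3i^2$ and $\gamma_{i-1}\le3/i$. Hence each of the
$k$ terms $a_i\delta_i$ is at most $3^{2+\nu}Ck^{1-\nu}$, and
$\hat\ell_k\le3^{2+\nu}C/k^{1+\nu}$. Together with \eqref{order}, this is
\eqref{rate}. \qed

\subsection{Proof of Theorem~\ref{th:strong}}

We sharpen the two estimates in the proof of Lemma~\ref{lem:step}. Let
$\rho:=\|v-x\|\le D$. By \eqref{taylor} and the definition of $\omega$, we have
$\|r\|_*\le\mu(\omega\gamma)^{1+\nu}\rho$. The model $L$ satisfies
\eqref{strong}, and $r\in\partial L(v)$. Therefore
\[
L(v)-L^*\;\le\;\max_{t\ge0}\Bigl\{t\|r\|_*-\frac{\mu t^2}{2}\Bigr\}
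\;=\;\frac{\|r\|_*^2}{2\mu}
\;\le\;\frac{\mu\rho^2}{2}(\omega\gamma)^{2+2\nu}.
\]
Strong convexity also gives\footnote{This is the standard segment form of
\eqref{strong}. If $\partial L(x_+)\ne\emptyset$, write \eqref{strong} for $L$
at $x_+$, with $y=x$ and with $y=v$, and average with weights $1-\gamma$ and
$\gamma$. In general, first replace $x$ and $v$ by $(1-t)x+tw$ and $(1-t)v+tw$,
where $w$ is in the relative interior of $\dom\psi$. Their combination is then
in the relative interior, where subgradients exist. Now let $t\to0$, using that
a closed convex function is continuous on every segment in its domain.}
\[
L(x_+)\;\le\;(1-\gamma)L(x)+\gamma L(v)-\frac{\mu\rho^2}{2}\gamma(1-\gamma).
\]
So \eqref{onestep} holds with $C\gamma^{1+\nu}$ replaced by
\begin{equation}\label{delta}
\delta\;=\;\frac{\mu\rho^2}{2}
\Bigl[(\omega\gamma)^{2+2\nu}-(1-\gamma)\Bigr],
\end{equation}
and at each step either error term may serve as $\delta_i$ in \eqref{sum}.

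For $A_i=i^5$ we have $a_i\le5i^4$ and $\gamma_{i-1}\le5/i$. Using
\eqref{delta} and discarding its negative term, we find
$a_i\delta_i\le\frac52\mu D^2(5\omega)^{2+2\nu}k^{2-2\nu}$ for $i\le k$. Thus
$\hat\ell_k\le\frac52\mu D^2(5\omega/k)^{2+2\nu}$, which is \eqref{rate2}.

For $A_i=(1+\omega^{-1})^i$, the first step has $\gamma=1$, and we take
$\delta_1=C$. Every later step has $\gamma=1/(1+\omega)$. Then
$\omega\gamma=1-\gamma\le1$, so \eqref{delta} is nonpositive. Hence
$\hat\ell_k\le CA_1/A_k=C\bigl(1-\frac1{1+\omega}\bigr)^{k-1}$, which implies
\eqref{rate3}. \qed

\subsection{Proof of Theorem~\ref{th:second}}

Write $x=x_k$, $x_+=x_{k+1}$ and $\gamma=\gamma_k$, and define $L$ and $r$ by
\eqref{model} and \eqref{remainder}. Apply \eqref{fermat} with $\chi$ equal to
$\psi$ on $Q_k$ and to $+\infty$ elsewhere. Adding $\nabla f(x_+)$ as before,
we obtain
\[
L(z)\;\ge\;L(x_+)+\la r,z-x_+\ra,\qquad z\in Q_k.
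\]
Take $z=(1-\gamma)x+\gamma u$, where $u$ minimizes $L$. The set $Q_k$ contains
$x$, $x_+$ and $z$, and has diameter $\gamma D$. By \eqref{taylor}, convexity of
$L$, and $L\le F$,
\[
F(x_+)=L(x_+)\;\le\;L(z)+\gamma D\|r\|_*
\;\le\;(1-\gamma)F(x)+\gamma L^*+C\gamma^{2+\nu}.
\]
This is \eqref{onestep}, the only property of the step used in
Appendix~\ref{app:convex}. \qed

\end{document}
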